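# The Price of Learning to Certify: Sample Complexity of Policy-Improvement Certificates at Fixed Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Certifying from logs that a new policy beats the deployed one takes $\log(1/\delta)/K^\star$ episodes as the error probability $\delta$ tends to zero (Wang, 2026). The known guarantees reach this rate only after a burn-in that grows with the number of possible episodes, so they say little at $\delta=0.05$ and a long horizon. We determine the sample complexity at a fixed confidence level.

Write $L=\log(1/\delta)$. A certifier designed for the true environment needs of order $L/\kappa$ episodes, for an exponent $\kappa$ that increases to $K^\star$ as $\delta\to0$. Let $M(n)$ be the probability that an episode has not appeared among $n$ earlier ones. We give one sound certifier that, in every environment where the new policy is better, stops after $O(n)$ expected episodes, where $n\kappa^2=L(\kappa+M(n))$, up to an additive $\log\log(1/\kappa)$ in $L$. The constant does not depend on the horizon, the tree or the importance weights. A matching minimax lower bound holds for every profile $M$.

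In particular, if knowing the environment allows certification in $N$ episodes, the minimax cost without that knowledge on trees with $d$ leaves is of order $N\min\{1+\sqrt{d/L},\,N/L\}$. The dependence on $d$ is a square root, and the cost is at most quadratic in $N$ however large the tree is.

**Keywords:** off-policy evaluation, sequential testing, testing by betting, minimax sample complexity, missing mass

## 1 Introduction

Consider an operator who logs conversations, together with the probabilities of the actions taken, and has a candidate policy ready. The operator accepts a five percent chance of deploying a candidate that is no better, and makes no assumption about how users respond. The operator needs to know how much data will be enough.

Wang (2026) settled this question in the limit $\delta\to0$. The answer is $\log(1/\delta)/K^\star$, where $K^\star$ is a KL divergence from the logged law to the null. The optimal certificate stakes money on the importance-weighted advantage and hedges it with fair bets on the logged actions.

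The difficulty is that the right hedge depends on the unknown environment. Wang's mixture certifier pays a term linear in the number of hedging coordinates, and his plug-in bound involves the smallest probability of an episode. Both costs are typically exponential in the horizon. His certifier for large trees is sound but has no stopping-time guarantee, and he leaves bringing it close to $K^\star$ as an open direction. So the operator's question remains: *at a fixed confidence level, on a tree of any size, how many episodes are needed when the environment must be learned from the same log?*

Our approach separates the stake from the hedge. At a given stake all hedges have the same mean payoff, so a poor hedge should cost only variance. This reasoning is not valid as it stands. Payoffs are unbounded, their means can be carried by events that no sample will contain, and a hedge can move money into such events. We show that the reasoning becomes valid, with universal constants, once bets are required to keep the bettor's cushion in a fixed interval. Every such hedge inherits the growth of the best hedge, up to a second-order term controlled by a *bounded* loss. Learning to certify then reduces to minimizing that loss.

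In brief, the sample complexity is the solution $n$ of
$$n\,\kappa^2=L\,\bigl(\kappa+M(n)\bigr),\qquad L=\log(1/\delta). \tag{1}$$
Here $\kappa$ is a fixed-confidence version of $K^\star$ and $M$ is the missing mass of the logged law. The effective exponent is $\kappa$ when nearly every episode is a repeat, and it falls to order $\kappa^2$ when none is.

**Contributions.**

1. We prove a transfer inequality that compares any confined hedge with the optimal one, on every tree (Theorem 4.3). We also show that the optimal hedge can be confined while keeping its loss of order $\kappa$ (Lemma 4.4).
2. We give a certifier that attains (1) in every environment, with $L$ increased by $\log\log(e+1/\kappa)$ (Theorem 5.3). Given the superhedging prices, it visits only the sampled part of the tree and runs in polynomial time.
3. For every missing-mass profile we show that no sound certifier, betting or otherwise, improves on (1) in the worst case (Theorem 4.2).
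4. We derive the minimax rate in the size of the tree (Corollary 6.1) and a $\sqrt{\log|\mathcal M|}$ cost for a model class $\mathcal M$ (Corollary 6.2). We also give conditions under which plain importance-sampling bets are optimal up to a constant in every environment (Corollary 6.3).

Section 2 discusses earlier work and Section 3 fixes notation. Section 4 contains the lower bounds and the transfer inequality, Section 5 the certifier, and Section 6 the consequences. Longer proofs are in the appendix.

## 2 Related work

We take the tree model, the superhedging price and the cushion representation of bets from Wang (2026). What is new is a comparison with the best possible certifier that holds at fixed $\delta$, with constants independent of the instance.

**Sequential testing.** Agrawal, Ram and Ramdas (2026) and Degenne and Serré (2026) give optimal first-order stopping times for general nulls. Deep and Agrawal (2026) study the fluctuations around such limits for bounded means. These results let $\delta\to0$ at a fixed alternative. Agrawal, Ram and Ramdas also extend Farrell's (1964) iterated-logarithm lower bound for alternatives approaching the null. A term of that form appears in our upper bound.

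**Known alternatives.** Pensia, Jog and Loh (2024) characterize the sample complexity of simple binary testing by a divergence that depends on the error level. Larsson, Ramdas and Ruf (2025) relate power-utility e-variables to Rényi projections. Proposition 4.1 adapts these ideas and serves only as our benchmark.

**The cost of not knowing the alternative.** Comparing a test with a better-informed one follows the competitive analysis of Acharya et al. (2011). For general nulls there is no bound in terms of the informed complexity alone. Uniformity testing needs order $\sqrt d$ samples even when each alternative separately needs $O(1)$ (Paninski, 2008). The rate $\sqrt{dL}$ also occurs in identity testing (Diakonikolas et al., 2018), where the null is a single law.

**Off-policy evaluation.** Choosing a control variate by minimizing variance is due to Rubin and van der Laan (2008); see also Farajtabar et al. (2018). Waudby-Smith et al. (2024) bet on doubly robust payoffs with learned predictors. For one-step problems, Y.-X. Wang, Agarwal and Dudík (2017) and Mou, Wainwright and Bartlett (2022) show that the efficiency bound can be out of reach in finite samples, a phenomenon going back to Robins and Ritov (1997). These works are the closest precedents for the extra term in (1). They concern mean squared error and involve moments of the importance weights.

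The exponential lower bounds of Jajoo (2026) and Luo et al. (2026) compare two environments, so they make $\kappa$ small. The obstruction in Theorem 4.2 is an additional one.

**Borrowing constraints.** The proof of Theorem 4.3 uses a nonincreasing multiplier. This device is familiar from investment with income and no borrowing (He and Pagès, 1993; El Karoui and Jeanblanc-Picqué, 1998) and from the Garsia–Neveu lemma (Dellacherie and Meyer, 1982).

## 3 Setting

**Logged trees.** An episode $(o_1,a_1,\dots,o_T,a_T,o_{T+1})$ is a path from the root to a leaf of a finite tree. Outcomes are drawn at *environment nodes*. At an *action node* $h$, one of at most $A$ actions is drawn from a known law $\mu(a\mid h)>0$. Children are written $ho$ and $ha$. Let $\mathcal Q$ be the set of laws on leaves obtained by choosing any outcome distribution at each environment node. Episodes are i.i.d. from an unknown $P\in\mathcal Q$.

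Fix a real function $X$ on leaves, called the *claim*. The null is $\mathcal Q_0=\{q\in\mathcal Q:\mathbb E_qX\le0\}$. Improvement of a target policy $\pi$ over $\mu$ corresponds to $X=(W-1)R$, where $R\in[0,b]$ is the reward and $W=\prod_t\pi(a_t\mid h_t)/\mu(a_t\mid h_t)$. Except in Section 6.3, our upper bounds hold for every claim.

**Certifiers.** A certifier is a possibly randomized stopping time $\tau$. It is *$\delta$-sound* if $q(\tau<\infty)\le\delta$ for all $q\in\mathcal Q_0$. Throughout, $\delta\le1/e$ and $L=\log(1/\delta)$. The *informed complexity* is
$$N^\circ(P,\delta)=\inf\{\mathbb E_P\tau:\tau\text{ is $\delta$-sound}\}.$$
The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

**Bets.** A *fair payoff* has the form $\sum_t\nu(h_t,a_t)$ with $\sum_a\mu(a\mid h)\nu(h,a)=0$ at every action node. A *bet* is a nonnegative function $Y=1+\lambda X+(\text{fair payoff})$ with $\lambda\ge0$.

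The *price* is defined by $m(j)=-X(j)$ at leaves, $m(h)=\max_om(ho)$ at environment nodes and $m(h)=\sum_a\mu(a\mid h)m(ha)$ at action nodes. We write $m$ for its value at the root and assume $m>0$. (Otherwise Wang gives a certifier with no false certifications at all.) Let $K^\star(P)=\inf_{q\in\mathcal Q_0}\mathrm{KL}(P\|q)$. We use three facts from Wang (2026, Theorem 4.1, Lemma 4.2 and Theorem 4.3).

- **(W1)** Every $\delta$-sound certifier has $\mathbb E_P\tau\ge L/K^\star(P)$.
- **(W2)** If $E\ge0$ and $\mathbb E_qE\le1$ for all $q\in\mathcal Q_0$, then $E\le Y$ for some bet $Y$.
- **(W3)** $K^\star(P)$ is the maximum of $\mathbb E_P\log Y$ over bets.

**Hedges.** A *supersolution* $\bar m$ obeys the equations of $m$ at leaves and action nodes, and satisfies $\bar m(h)\ge\max_o\bar m(ho)$ at environment nodes. We again write $\bar m$ for the root value. A *hedge with leverage* $\lambda\in[0,1/\bar m]$ is a real function $C$ on nodes, the cushion, such that
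$$C(\mathrm{root})=1-\lambda\bar m,\qquad C(ho)=C(h)+\lambda[\bar m(h)-\bar m(ho)],\qquad \sum_a\mu(a\mid h)C(ha)=C(h).$$
Its *payoff* is its restriction to the leaves. The cushion receives a nonnegative income at environment nodes and may be gambled fairly at action nodes. A hedge is

- *solvent* if $C\ge0$ everywhere;
- *idle at* an action node $h$ if $C(ha)=C(h)$ for all $a$, and *idle* if this holds at every action node;
- *confined to* an interval $I$ if, at each action node $h$, it is idle or all $C(ha)$ lie in $I$.

A confined hedge can have an arbitrarily large payoff, because income is not restricted. The next lemma restates Wang's cushion parametrization.

**Lemma 3.1.** *Every hedge pays $1+\lambda X$ plus a fair payoff. For $\bar m=m$, the bets are exactly the payoffs of solvent hedges.*

*Proof.* The function $w=C+\lambda\bar m$ starts at $1$, is constant across environment nodes and moves fairly at action nodes. At a leaf, $C=w+\lambda X$. Conversely, given a bet, let $w$ be one plus the fair payoff collected so far. Then $w(j)\ge\lambda m(j)$ at leaves, and backward induction gives $w(h)\ge\lambda m(h)$ at every node. ∎

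**Missing mass.** For a probability vector $P$, let
$$M_P(n)=\sum_jP_je^{-nP_j}.$$
This is the probability that a new episode differs from all of a Poisson($n$) number of earlier ones (Good, 1953). If $P$ has at most $d$ atoms, then $M_P(n)\le\min\{1,d/n\}$.

For $\kappa>0$ and a continuous nonincreasing $g:(0,\infty)\to[0,1]$, let $n^\star(\kappa,g,L)$ be the unique solution of $n\kappa^2=L(\kappa+g(n))$. This solution is stable. If $B\ge1$, $\kappa\ge\kappa_0/B$, $L\le BL_0$ and $g(Bt)\le B(g_0(t)+\kappa_0)$ for all $t$, then substitution gives
$$n^\star(\kappa,g,L)\le2B^4\,n^\star(\kappa_0,g_0,L_0). \tag{2}$$

## 4 The sample complexity at fixed confidence

### 4.1 The informed complexity

Put $\gamma=1/L\in(0,1]$ and define
$$u(y)=\frac{1-y^{-\gamma}}{\gamma},\qquad \kappa=\kappa(P,\delta)=\max_{Y\text{ a bet}}\mathbb E_Pu(Y).$$
The function $u$ is concave, and $1-1/y\le u(y)\le\min\{\log y,L\}$. By (W3), $\kappa$ increases to $K^\star$ as $\delta\to0$. It is positive exactly when $\mathbb E_PX>0$.

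**Proposition 4.1 (Known environment).** *If $\mathbb E_PX>0$, then $L/(112\kappa)\le N^\circ(P,\delta)\le3L/\kappa$.*

*Proof sketch.* Repeating the optimal bet gives the upper bound. Its first-order condition produces a null law close to $P$, and Hölder's inequality gives the lower bound. See Appendix B.

### 4.2 Lower bound

Consider the one-step tree with contexts $0,\dots,k$, two uniformly logged actions $a\in\{0,1\}$ and rewards in $\{0,1\}$. The target always plays $1$, so $X=(2a-1)R$.

**Theorem 4.2 (Lower bound for every profile).** *Let $p$ be any probability vector on $\{1,\dots,k\}$ and let $\beta\in(0,1]$. There is a set $\mathcal M$ of at most $3^k$ logged laws on this tree with the following properties.*

*(i) Every $P\in\mathcal M$ has $\beta/16\le\kappa(P,\delta)\le K^\star(P)\le\beta$, and $M_P(t)\le2M_p(t/4)+\beta$ for all $t$.*

*(ii) Every $\delta$-sound certifier has*
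$$\max_{P\in\mathcal M}\mathbb E_P\tau\ \ge\ \frac{n^\star(\beta,M_p,L)}{14400}.$$

*Proof sketch.* Some contexts pay a fixed random bit under both actions. An informed certifier hedges them perfectly. The advantage lies in other contexts, which are rarely seen twice. Among the contexts seen once, the first kind masks the second. See Appendix C.

These instances have importance weights at most $2$. Their difficulty comes entirely from having to learn the hedge.

### 4.3 Transfer of growth between hedges

Fix a supersolution, and let $\bar\kappa$ be the maximum of $\mathbb E_Pu(Y)$ over payoffs of solvent hedges. By Lemma 3.1, $\bar\kappa=\kappa$ when $\bar m=m$. The *risk* of a hedge with payoff $Y$ is
$$\rho(Y)=\mathbb E_P\,\ell(Y),\qquad \ell(y)=\min\{(y-1)^2,1\}.$$

**Theorem 4.3 (Transfer inequality).** *Let $Y$ be the payoff of a solvent hedge. Let $\hat Y$ be the payoff of any hedge with the same leverage that is confined to $[-1,3]$. For every $P\in\mathcal Q$ and $0<\varepsilon\le1/8$, the function $1+\varepsilon(\hat Y-1)$ is a bet, and*
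$$\mathbb E_P\,u\bigl(1+\varepsilon(\hat Y-1)\bigr)\ \ge\ \varepsilon\,\mathbb E_Pu(Y)-400\,\varepsilon^2\rho(\hat Y).$$

*Proof.* Let $C$ and $\hat C$ be the two cushions. Since $\hat C\ge-1$, the first claim follows from Lemma 3.1. Define
$$\theta(y)=\bigl(1+2\varepsilon(y-3)_+\bigr)^{-2},\qquad \Psi(y)=\int_0^y\theta .$$

*Step 1: a supermartingale.* Consider $S=\theta(\hat C)\,C-\Psi(\hat C)$, which is $0$ at the root. At an environment node both cushions receive the same income $i\ge0$. Since $C\ge0$ and $\theta$ is nonincreasing,
$$\theta(\hat C+i)(C+i)-\theta(\hat C)C\le\theta(\hat C+i)\,i\le\Psi(\hat C+i)-\Psi(\hat C).$$
So $S$ does not increase there.

At an action node there are two cases. If $\hat C$ is idle, then $S$ is an affine function of $C$. Otherwise $\hat C\le3$ at the node and at all its children, and $S=C-\hat C$ there. In both cases $S$ moves fairly. Therefore
$$\mathbb E_P[\theta(\hat Y)Y]\le\mathbb E_P\Psi(\hat Y).$$

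*Step 2: conjugation.* With $s=\gamma/(1+\gamma)$, direct maximization gives
$$u^*(z):=\sup_{y>0}\{u(y)-zy\}=-1+\frac{1-z^s}{s}. \tag{3}$$
Thus $u(Y)\le\theta(\hat Y)Y+u^*(\theta(\hat Y))$. By Step 1, $\mathbb E_Pu(Y)\le\mathbb E_PF(\hat Y)$, where $F=\Psi+u^*\circ\theta$.

*Step 3: a scalar inequality.* Let $U(y)=u(1+\varepsilon(y-1))/\varepsilon$. It suffices to show $F-U\le400\varepsilon\ell$ on $[-1,\infty)$.

On $[-1,3]$ we have $F(y)=y-1$. Since $|u''|\le5$ on $[3/4,\infty)$, Taylor's theorem gives $F-U\le\frac52\varepsilon(y-1)^2\le10\varepsilon\ell(y)$.

For $y=3+x$ with $x>0$ we have $\ell(y)=1$ and $U'(y)=(1+2\varepsilon+\varepsilon x)^{-1-\gamma}$. Because $\gamma\le1$ and $2s\ge\gamma$,
$$F'(y)=(1+2\varepsilon x)^{-2}+4\varepsilon(1+2\varepsilon x)^{-1-2s}\le(1+4\varepsilon)(1+2\varepsilon x)^{-1-\gamma}.$$
If $x\le14$, then $F(y)\le y-1+56\varepsilon$. Also $U(y)\ge y-1-256\varepsilon$, since $|u''|\le2$ on $[1,\infty)$. So $F-U\le312\varepsilon$ in this range. If $x\ge14$, then $(1+4\varepsilon)(1+2\varepsilon+\varepsilon x)\le1+2\varepsilon x$, so $F'\le U'$ and the bound persists. ∎

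The next lemma shows that a confined hedge of small risk exists, at a leverage from a short list.

**Lemma 4.4 (A hedge of small risk).** *Suppose $\bar\kappa>0$. There is an integer $j\ge0$ with $2^{-j}\ge\min\{\bar\kappa,1\}/8$ such that, at the leverage $\lambda_P=2^{-j}/\bar m$,*

*(i) some solvent hedge has $\mathbb E_Pu(Y)\ge\bar\kappa/2$;*

*(ii) some hedge confined to $[0,2]$ has risk at most $12\bar\kappa$.*

*Proof sketch.* The optimal hedge lets a bet take its cushion above $2$ only at nodes where its expected marginal utility is below $1/2$. Such nodes are reached with probability $O(\bar\kappa)$, so we can stop betting at the first one. See Appendix D.

## 5 Achieving the bound

A *learner* maps a leverage $\lambda$ and $n$ episodes to a hedge with that leverage, confined to $[-1,3]$. We write $\hat Y_{\lambda,n}$ for its payoff. Let $w_i=1/((i+1)(i+2))$, so that $\sum_{i\ge0}w_i=1$.

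> **Algorithm 1: Fit the hedge, then shrink the stake.**
> For stages $k=0,1,2,\dots$, with $n=2^k$:
> 1. Read $n$ new episodes. For each $0\le j\le k$, run the learner on them at leverage $2^{-j}/\bar m$, and call the payoff $\hat Y_j$.
> 2. Read $n$ further episodes $\omega_1,\dots,\omega_n$.
> 3. Certify if, for some $3\le i\le k$ and $0\le j\le k$,
> $$\prod_{t\le n}\bigl(1+2^{-i}(\hat Y_j(\omega_t)-1)\bigr)\ \ge\ \frac1{\delta\,w_iw_jw_k}.$$

Put $L'=L+\log\log(e+1/\bar\kappa)$.

**Theorem 5.1 (Certification reduces to bounded-loss learning).** *Algorithm 1 is $\delta$-sound for every learner. Suppose $\bar\kappa>0$ and that, for a continuous nonincreasing $g$ with values in $[0,1]$,*
$$\mathbb E\,\rho(\hat Y_{\lambda_P,n})\le50\bar\kappa+g(n)\qquad\text{for all }n\ge1/\bar\kappa. \tag{4}$$
*Then $\mathbb E_P\tau\lesssim n^\star(\bar\kappa,g,L')$.*

*Proof sketch.* By Theorem 4.3, a stake of order $\bar\kappa/(\bar\kappa+g)$ has growth of order $\bar\kappa^2/(\bar\kappa+g)$. Every sufficiently long stage then certifies with probability at least $3/4$. See Appendix E.

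Minimizing the empirical loss is not a convex problem, but the tree structure makes it tractable. Let $P_n$ be the empirical law of $n$ episodes.

**Lemma 5.2 (Empirical learner).** *There is a learner such that $\mathbb E_{P_n}\ell(\hat Y_{\lambda,n})\le\mathbb E_{P_n}\ell(Y)+1/(2n)$ for every payoff $Y$ of a hedge with leverage $\lambda$ confined to $[0,2]$. It uses $\mathrm{poly}(n,T,A)$ arithmetic operations and reads $\mu$ and $\bar m$ only along the sampled episodes.*

The proof is a dynamic program over rounded cushions (Appendix F). We can now state the main result.

**Theorem 5.3 (Missing-mass certifier).** *For every tree, logger, claim and supersolution, Algorithm 1 with the empirical learner is $\delta$-sound. For every $P\in\mathcal Q$ with $\bar\kappa>0$,*
$$\mathbb E_P\tau\ \lesssim\ n^\star(\bar\kappa,M_P,L').$$
*Its computation up to episode $t$ is polynomial in $t$, $T$ and $A$. With the exact price, $\bar\kappa=\kappa\asymp L/N^\circ(P,\delta)$.*

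*Proof.* Let $D=\sum_j(P_j-2P_{n,j})_+$. Every $f$ with values in $[0,1]$ satisfies $\mathbb E_Pf\le2\mathbb E_{P_n}f+D$. The Chernoff bound gives
$$\mathbb ED\le\sum_jP_j\Pr(P_{n,j}<P_j/2)\le M_P(n/8).$$
Take $f=\ell(\hat Y_{\lambda_P,n})$, and use Lemma 5.2 to compare with the hedge of Lemma 4.4(ii). This yields
$$\mathbb E\rho(\hat Y_{\lambda_P,n})\le24\bar\kappa+1/n+M_P(n/8).$$
So (4) holds with $g(n)=M_P(n/8)$. Apply Theorem 5.1 and (2). ∎

With the exact price, (2) shows that this bound is $\lesssim n^\star(\beta,M_p,L')$ on the family of Theorem 4.2. The upper and lower bounds therefore agree for every profile, apart from the difference between $L$ and $L'$.

## 6 Consequences

### 6.1 The square-root and quadratic laws

Let $\mathcal N(d,N,\delta)$ be the supremum, over all trees with at most $d$ leaves and all loggers and claims, of
$$\inf_{\tau\ \delta\text{-sound}}\ \sup\{\mathbb E_P\tau:N^\circ(P,\delta)\le N\}.$$

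**Corollary 6.1 (Minimax price of learning).** *If $d\ge12$, $N\ge48L$ and $\delta\le1/\log N$, then*
$$\mathcal N(d,N,\delta)\ \asymp\ N\,\min\Bigl\{1+\sqrt{d/L},\ N/L\Bigr\}.$$

*Proof.* If $N^\circ\le N$, then $\kappa\ge L/(112N)$ and so $L'\lesssim L$. Theorem 5.3 with $M_P(n)\le\min\{1,d/n\}$ gives
$$\mathbb E_P\tau\lesssim\frac L\kappa+\min\Bigl\{\frac{\sqrt{dL}}\kappa,\frac L{\kappa^2}\Bigr\},$$
which is the upper bound.

For the lower bound, set
$$\beta=\frac{48L}{N},\qquad k=\lfloor d/4\rfloor-2,\qquad n_1=\min\Bigl\{\frac{\sqrt{kL}}\beta,\frac L{\beta^2}\Bigr\},\qquad \vartheta=\min\Bigl\{1,\frac k{n_1}\Bigr\}.$$
Let $p$ have $k$ atoms of mass $\vartheta/k$, and one more carrying any remaining mass. Then $M_p(n_1)\ge\vartheta/e$ and $n_1\beta^2\le L\vartheta$. Hence $n^\star(\beta,M_p,L)\ge\max\{n_1/e,L/\beta\}$.

The tree of Theorem 4.2 for this $p$ has at most $d$ leaves. By Proposition 4.1, every law in $\mathcal M$ has $N^\circ\le48L/\beta=N$. Theorem 4.2(ii) finishes the proof. ∎

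So a certifier can be within a constant of the informed complexity on all such trees and environments only if $\log(1/\delta)\gtrsim d$.

The quadratic branch needs no learning. The idle hedge has risk at most $1$, so (4) holds for it with $g\equiv1$. Taking $\varepsilon=\kappa/800$ in Theorem 4.3 and letting $\delta\to0$ also gives a statement about exponents. With the exact price, and whenever $K^\star\le100$, the best idle hedge has log-growth at least $(K^\star)^2/1600$. These hedges form the one-parameter family called `cushion0` in Wang's experiments.

### 6.2 Models as hints

A model of the environment can speed up certification without being trusted for soundness. Use the exact price, and write $H^2(P,Q)=\sum_j(\sqrt{P_j}-\sqrt{Q_j})^2$.

**Corollary 6.2 (Square-root cost of a model).** *Every estimator $\hat P_n$ of the logged law yields a $\delta$-sound certifier with the following property. If $\mathbb E_PX>0$ and $\mathbb EH^2(P,\hat P_n)\le r(n)$ for a continuous nonincreasing $r$, then*
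$$\mathbb E_P\tau\lesssim n^\star(\kappa,\min\{1,6r\},L').$$
*In particular, for every finite class $\mathcal M$ there is a certifier, sound on all of $\mathcal Q_0$, such that every $P\in\mathcal M$ with $\mathbb E_PX>0$ has*
$$\mathbb E_P\tau\lesssim\frac{L'+\sqrt{L'\log|\mathcal M|}}{\kappa}.$$

*Proof.* Let the learner minimize $\mathbb E_{\hat P_n}\ell$ over the compact set of hedges with the given leverage that are confined to $[0,2]$. For $f$ with values in $[0,1]$ we have $\mathbb E_Pf\le2\mathbb E_Qf+2H^2(P,Q)$. Applying this in both directions, together with Lemma 4.4(ii), gives
$$\rho(\hat Y_{\lambda_P,n})\le48\kappa+6H^2(P,\hat P_n).$$
Theorem 5.1 now gives the first claim.

For a finite class, take the maximum-likelihood estimator. Since $\mathbb E_P\prod_{t\le n}\sqrt{Q(\omega_t)/P(\omega_t)}\le e^{-nH^2(P,Q)/2}$, summing over $Q\in\mathcal M$ gives $\mathbb Ee^{nH^2(P,\hat P_n)/2}\le|\mathcal M|$. By Jensen's inequality we may take $r(n)=2\log|\mathcal M|/n$. ∎

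The usual mixture over the models' optimal bets gives $(L+\log|\mathcal M|)/\kappa$. The family in the proof of Corollary 6.1 has $\log|\mathcal M|\lesssim k$, so the square root cannot be improved until the bound reaches $L/\kappa^2$.

### 6.3 Noisy rewards

Let $X=(W-1)R$, and suppose $R=0$ is possible at every last environment node. Setting $\bar m=b$ at all internal nodes gives a supersolution that needs no computation. Its idle hedges pay $1+\lambda X$, which is the plain importance-sampling bet.

**Corollary 6.3 (One scalar is enough under noise).** *This supersolution has $\bar\kappa\ge\kappa\,m/(2b)$. Suppose also that $\mathbb E_PX>0$, and that $P(R=0\mid h)\ge\zeta>0$ at every last environment node reached by $P$. Then Algorithm 1 with idle hedges satisfies*
$$\mathbb E_P\tau\ \lesssim\ \frac{b}{\zeta m}\cdot\frac{L'}{L}\cdot N^\circ(P,\delta).$$

*Proof.* Here $0\le m(h)\le b$ at every internal node. Let $Y^\star$ be the optimal bet, with leverage $\lambda\le1/m$. Its function $w$ from Lemma 3.1 is then nonnegative at internal nodes. Put $t=m/(m+b)$. Since $1-t+tw\ge1-t\ge t\lambda b$, the bet $1-t+tY^\star$ comes from a hedge that is solvent for $\bar m$. Concavity of $u$ gives $\bar\kappa\ge t\kappa$.

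Now let $Y$ be the payoff in Lemma 4.4(ii). Obtain $Y'$ by independently redrawing the last outcome. If the redrawn reward is $0$, then $Y-Y'=\lambda_PX$. Therefore
$$\zeta\,\rho(1+\lambda_PX)\le\mathbb E\min\{(Y-Y')^2,1\}\le4\rho(Y)\le48\bar\kappa .$$
Apply Theorem 5.1 with $g\equiv\min\{1,48\bar\kappa/\zeta\}$, and then Proposition 4.1. ∎

If $R=b$ is also always possible, then $m/b=\max_{q\in\mathcal Q}\mathbb E_q(1-W)_+$. This is the largest total variation distance between the episode laws of the two policies in any environment. Suppose it is bounded below, and rewards are clicks with success probability at most $1/2$. Then, apart from the factor $L'/L$, no sound method beats importance-sampling bets by more than a constant, in any such environment and at any horizon.

## 7 Conclusion

At a fixed confidence level, the worst-case cost of certification is determined by the informed exponent $\kappa$ and the missing mass through equation (1). Not knowing the environment costs at most a square root of the tree size, and at most squares the sample size.

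The results have limits. The constants are universal but large, and we report no experiments. The upper bound has $L'$ where the lower bound has $L$. The lower bound is a worst case over laws with a given exponent and profile, and particular laws can be easier, as Corollary 6.3 shows. Computing the exact price needs one data-independent pass over the tree; a cheaper supersolution replaces $\kappa$ by $\bar\kappa$. The logger must be known. Finding the sharp constants in (1) remains open.

## Appendix A: Overview of the appendix

| Result | Proof |
|---|---|
| Proposition 4.1 (known environment) | Appendix B |
| Theorem 4.2 (lower bound) | Appendix C |
| Lemma 4.4 (a hedge of small risk) | Appendix D |
| Theorem 5.1 (reduction to learning) | Appendix E |
| Lemma 5.2 (empirical learner) | Appendix F |

Appendices B and D share the following notation. Since $\mu>0$, the solvent hedges of all leverages form a compact convex set. So $\bar\kappa$ is attained by a hedge $C^\star$, with leverage $\lambda^\star$ and a payoff $Y^\star$ that is positive on the support of $P$. On that support put
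$$\Theta=u'(Y^\star)=(Y^\star)^{-1-\gamma},\qquad Z=\mathbb E_P[\Theta Y^\star]=1-\gamma\bar\kappa\in(0,1].$$
The first-order condition is
$$\mathbb E_P[\Theta\,(Y-Y^\star)]\le0\quad\text{for every payoff $Y$ of a solvent hedge.} \tag{5}$$
As before, $s=\gamma/(1+\gamma)\le1/2$.

## Appendix B: Proof of Proposition 4.1 (known environment)

*Proof overview.* Take $\bar m=m$. A Chernoff bound handles the repeated optimal bet. For the converse we change measure to a null law that dominates $P\Theta/Z$.

**Step 1: upper bound.** Stop when $\prod_tY^\star(\omega_t)\ge1/\delta$. This rule is sound by Ville's inequality. Markov's inequality for the power $-\gamma$ gives $P(\tau>n)\le\delta^{-\gamma}Z^n\le e^{1-n\kappa/L}$. Summing over $n$, and using $\kappa\le L$, gives $\mathbb E_P\tau\le1+2L/\kappa\le3L/\kappa$.

**Step 2: a dominating null.** Let $v=P\Theta/Z$, extended by zero off the support of $P$. By (5), $\langle v,Y\rangle\le1$ for every bet $Y$.

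Suppose $v$ lies outside the closed convex set $\{v':v'\le q\text{ for some }q\in\mathcal Q_0\}$. Any separating vector $E$ is nonnegative. After scaling, $\sup_{q\in\mathcal Q_0}\mathbb E_qE\le1<\langle v,E\rangle$, which contradicts (W2). So $v\le q$ for some $q\in\mathcal Q_0$.

**Step 3: change of measure.** Let $\tau$ be $\delta$-sound and let $V=\prod_{t\le n}\Theta(\omega_t)/Z$. By Step 2, $\mathbb E_PV\le1$ and $\mathbb E_P[V;\tau\le n]\le\delta$. Since $\Theta^s=\Theta Y^\star$, Hölder's inequality gives
$$Z^{n(1-s)}=\mathbb E_PV^s\le\delta^s+P(\tau>n)^{1-s}\le e^{-1/2}+P(\tau>n)^{1/2}.$$
For $0\le n\le L/(8\kappa)$ the left side is at least $1-n\gamma\kappa\ge7/8$. Hence $P(\tau>n)\ge1/14$ for these $n$, and $\mathbb E_P\tau\ge L/(112\kappa)$. ∎

## Appendix C: Proof of Theorem 4.2 (lower bound)

*Proof overview.* We build a random alternative and a random null that are independent across contexts. After Poissonization, their divergence is a sum of one-context terms.

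Discard any zero entries of $p$, and write $n^\star=n^\star(\beta,M_p,L)$.

**Step 1: the alternatives.** Call a context $x$ *flat* if both actions pay the same fixed bit $f_x$. Call it *useful* if the reward equals the action, and set $f_x=0$ in that case. Context $0$ is always flat, with $f_0=0$.

Suppose the useful contexts have total probability $\alpha$. The function $1+(2a-1)(R-f_x)$ is a bet. It equals $2$ with probability $\alpha/2$ and $1$ otherwise, so $\kappa\ge\alpha/4$. Replacing the useful rewards by fair coins gives a null law, so $K^\star\le\alpha\log2$. The first part of (i) therefore holds whenever $\beta/4\le\alpha\le\beta$.

**Step 2: the easy cases.** Suppose $M_p(n^\star)\le\beta$ or $n^\star<14400$. Then $n^\star\le14400L/\beta$. Let $\mathcal M$ consist of one law, with mass $\beta/2$ on a useful context and the rest on context $0$. It has
$$M_P(t)\le e^{-t/4}+\beta\le M_p(t/4)+\beta,$$
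and (W1) gives $\mathbb E_P\tau\ge L/\beta$. This proves the theorem in these cases.

In the remaining case put $n=n^\star/300$ and $M=M_p(n)$. Then
$$n\ge48,\qquad M>\beta,\qquad n\le\frac{LM}{150\beta^2}. \tag{6}$$

**Step 3: the two priors.** For $x\ge1$ let
$$\nu_x=np_x,\qquad \sigma_x=\nu_xe^{-\nu_x},\qquad \nu'_x=\beta\sigma_x/M.$$
Then $\nu'_x\le\sigma_x\le\min\{\nu_x,1/e\}$, $\sum_x\sigma_x=nM$ and $\sum_x\nu'_x=n\beta$.

Give context $0$ weight $n$. Independently for each $x\ge1$:

- with probability $1/20$, make $x$ flat, with a uniformly random bit and weight $\nu_x$;
- otherwise make $x$ useful, with weight $\nu'_x$.

Context probabilities are the weights divided by their total $\Lambda\in[n,2n]$. This defines the alternative prior. The null prior is the same, except that useful contexts pay a fresh fair coin at every visit. Every law in its support has $\mathbb EX=0$.

Let $\mathcal M$ be the set of alternatives whose useful contexts have total weight at least $n\beta/2$. By Markov's inequality, $\mathcal M$ has prior probability at least $9/10$. Its members have $\beta/4\le\alpha\le\beta$.

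A flat context $x\ge1$ contributes two leaves, each with mass in $[p_x/4,p_x/2]$. Context $0$ contributes two leaves, each with mass in $[1/4,1/2]$. Hence $M_P(t)\le M_p(t/4)+e^{-t/4}+\beta$, which proves (i).

**Step 4: the divergence.** Draw a law from either prior and observe $N\sim\mathrm{Poisson}(\Lambda)$ episodes. The lists of action–reward pairs seen at different contexts are independent. Given the lists, their interleaving is uniform under both priors. So the KL divergence from the alternative mixture to the null mixture is at most the sum of the one-context $\chi^2$ divergences.

Context $0$ contributes nothing. At a context $x\ge1$ we split by the length of the list.

- The empty list has the same probability under both priors.
- Each of the four lists of length one has null probability at least $\sigma_x/80$, from the flat case. Its two probabilities differ by at most $\nu'_x/4$. These lists contribute at most $20\nu_x'^2/\sigma_x$.
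- For length $l\ge2$, bound the null probability below by its useful component. The contribution is at most $\sum_{l\ge2}(2\nu'_x)^l/l!\le2\nu_x'^2e^{2/e}\le2\nu_x'^2/\sigma_x$.

By (6), the total is at most $22\sum_x\nu_x'^2/\sigma_x=22n\beta^2/M<L/6$.

**Step 5: conclusion.** Suppose $\mathbb E_P\tau\le n/24$ for all $P\in\mathcal M$. For such $P$, Markov's inequality gives $P(\tau>n/2)\le1/12$, and Chebyshev's inequality gives $\Pr(N<n/2)\le4/n\le1/12$.

So the event $\{\tau\le N\}$ has probability at least $\frac9{10}\cdot\frac56=\frac34$ under the alternative mixture. Under the null mixture its probability is at most $\delta$. By data processing, the divergence is at least $\frac34L-0.57>L/6$. This contradicts Step 4. Hence $\max_{P\in\mathcal M}\mathbb E_P\tau>n/24=n^\star/7200$. ∎

## Appendix D: Proof of Lemma 4.4 (a hedge of small risk)

*Proof overview.* The marginal utility $\Theta$ is close to $1$ on average, but it is small below any node where the optimal hedge makes a large bet. This bounds the risk of the stopped hedge. We then round the leverage.

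**Step 1: marginal utility is close to one.** Apply (5) with $Y=1$. Then use (3), and the fact that $(1-z^s)/s$ is nonincreasing in $s$:
$$\bar\kappa\ge\mathbb E_P[u(Y^\star)+\Theta(1-Y^\star)]=\mathbb E_P\Bigl[\Theta-1+\frac{1-\Theta^s}{s}\Bigr]\ge\mathbb E_P(1-\sqrt\Theta)^2 . \tag{7}$$
Moreover,
$$|1-\sqrt\Theta|\ge|1-(Y^\star)^{-1/2}|\ge(1-2^{-1/2})\min\{|Y^\star-1|,1\}.$$
Since $(1-2^{-1/2})^2>1/12$, this gives
$$\ell(Y^\star)\le12(1-\sqrt\Theta)^2. \tag{8}$$

**Step 2: large bets occur only at low marginal utility.** Let $h$ be an action node reached by $P$, and suppose $c=C^\star(ha)>2$ for some $a$. Write $\mu_a=\mu(a\mid h)$.

Staying idle below $ha$ pays at least $c$ there. Optimality of $C^\star$ therefore gives
$$\mathbb E_P[\Theta Y^\star\mid ha]=\mathbb E_P[(Y^\star)^{-\gamma}\mid ha]\le c^{-\gamma}\le1.$$

Now modify $C^\star$ below $h$. At $ha$, set the cushion to $\mu_ac$ and stay idle afterwards. On the subtrees of the other actions, add the constant $\mu_ac$. This is a solvent hedge, because the $\mu$-average at $h$ is unchanged. Below $h$, its payoff minus $Y^\star$ is at least $\mu_ac-Y^\star\mathbf 1\{a\text{ is played at }h\}$. By (5),
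$$\mu_ac\,\mathbb E_P[\Theta\mid h]\le\mu_a\,\mathbb E_P[\Theta Y^\star\mid ha]\le\mu_a .$$
So $\mathbb E_P[\Theta\mid h]<1/2$. Jensen's inequality then gives
$$12\,\mathbb E_P[(1-\sqrt\Theta)^2\mid h]\ge1. \tag{9}$$

**Step 3: stopping.** Let $C^\circ$ follow $C^\star$ until the first action node with $\max_aC^\star(ha)>2$, and stay idle from that node on. It is confined to $[0,2]$.

On paths that never stop, its payoff is $Y^\star$ and (8) applies. On the other paths its loss is at most $1$, and (9) applies at the stopping node. By (7), its risk is at most $12\bar\kappa$.

**Step 4: rounding a large leverage.** Let $\eta$ be the power of two in $\bigl(\min\{\bar\kappa,1\}/8,\ \min\{\bar\kappa,1\}/4\bigr]$. Suppose $\lambda^\star\bar m\ge\eta$. Let $2^{-j}$ be the largest power of two not exceeding $\lambda^\star\bar m$, and put $t=\lambda_P/\lambda^\star\in(1/2,1]$.

The hedge $1-t+tC^\star$ proves (i), by concavity of $u$. The hedge $1-t+tC^\circ$ is confined to $[0,2]$, and its loss is pointwise no larger than that of $C^\circ$. This proves (ii).

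**Step 5: raising a small leverage.** Suppose $\lambda^\star\bar m<\eta$, and take $2^{-j}=\eta$. Mix $C^\star$ with the idle hedge of leverage $1/\bar m$ so that the mixture has leverage $\lambda_P$. The idle hedge gets weight at most $\eta$, so the mixture pays at least $(1-\eta)Y^\star$. Its expected utility is at least
$$\bar\kappa-Z\,\frac{(1-\eta)^{-\gamma}-1}{\gamma}\ \ge\ \bar\kappa-\frac{\eta}{1-\eta}\ \ge\ \frac{2\bar\kappa}3 .$$
This proves (i).

For (ii), use the idle hedge of leverage $\lambda_P$. It pays $Y=1-\eta+I$, where $I\ge0$ is its total income. We have
$$u(Y)\ge1-\frac1Y\ge-\frac{\bar\kappa}3+\frac12\min\{I,1\}.$$
Since $\mathbb E_Pu(Y)\le\bar\kappa$, it follows that $\mathbb E_P\min\{I,1\}\le8\bar\kappa/3$. Finally, $\ell(Y)\le\eta^2+\min\{I,1\}$, so the risk is at most $3\bar\kappa$. ∎

## Appendix E: Proof of Theorem 5.1 (reduction to learning)

*Proof overview.* Soundness is a union bound. For speed, we follow one pair $(i,j)$ through the stages and show that each long stage certifies with probability at least $3/4$.

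**Step 1: soundness.** Condition on the first half of a stage. Under a null law, each product in Algorithm 1 has independent nonnegative factors of mean at most $1$. It reaches its threshold with probability at most $\delta w_iw_jw_k$. These bounds sum to at most $\delta$.

**Step 2: choice of stake.** Write $n^\star=n^\star(\bar\kappa,g,L')$. Since $\bar\kappa\le L$,
$$\max\{1,1/\bar\kappa\}\le n^\star\le L'(1+1/\bar\kappa)^2.$$
Put
$$\bar\rho=400(\bar\kappa+g(n^\star))=400\,n^\star\bar\kappa^2/L'.$$
Take $j$ from Lemma 4.4, and choose $\varepsilon=2^{-i}$ in $\bigl(\bar\kappa/(3200\bar\rho),\ \bar\kappa/(1600\bar\rho)\bigr]$. Then $i\ge3$, and both $2^i$ and $2^j$ are $\lesssim\min\{n^\star,1+1/\bar\kappa\}$.

Consider a stage with $n=2^k=xn^\star$, where $x$ exceeds a large universal constant. Then $i,j\le k$. By (4) and Markov's inequality, $\rho(\hat Y_j)\le\bar\rho$ with probability at least $7/8$. On that event, Theorem 4.3 and Lemma 4.4(i) give
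$$\mathbb E_Pu\bigl(1+\varepsilon(\hat Y_j-1)\bigr)\ge\frac{\varepsilon\bar\kappa}2-400\varepsilon^2\bar\rho\ge\frac{\varepsilon\bar\kappa}4\ge\frac{L'}{c_1n^\star},\qquad c_1=400\cdot12800 .$$

**Step 3: power of one stage.** Condition on such a fit. Markov's inequality for the power $-\gamma$ shows that the product misses its threshold with probability at most
$$\exp\Bigl\{\gamma\Bigl(L+\log\frac1{w_iw_jw_k}-\frac{xL'}{c_1}\Bigr)\Bigr\}.$$
We have $k+2\le(2+\log_2n^\star)(1+\log_2x)$. Together with the bounds on $i$, $j$ and $n^\star$, this gives
$$\log\frac1{w_iw_jw_k}\le c_2L'+2\log(1+\log_2x)$$
for a universal $c_2$. So there is a universal $x_0$ such that the exponent is at most $-3$ for all $x\ge x_0$. Every such stage certifies with probability at least $1-1/8-e^{-3}>3/4$.

**Step 4: summing over stages.** The stages use disjoint episodes, and stage $k$ ends by episode $2^{k+2}$. Let $k_0$ be the first stage with $2^{k_0}\ge x_0n^\star$. Then
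$$\mathbb E_P\tau\le\sum_{r\ge0}2^{k_0+r+2}4^{-r}=8\cdot2^{k_0}\le16x_0n^\star .\qquad∎$$

## Appendix F: Proof of Lemma 5.2 (empirical learner)

*Proof overview.* We optimize over cushions rounded to a grid and then restore exact fairness. The gap between $[0,2]$ and $[-1,3]$ absorbs the rounding error.

**Step 1: plans.** Let $\eta=1/(16n(T+1)(A+1))$, and let $[y]$ denote $y$ rounded down to a multiple of $\eta$. Let $\mathcal T$ consist of the nodes on the sampled paths and all children of the action nodes among them.

A *plan* labels each node of $\mathcal T$ with a grid value $z\in[0,2]$ or with the symbol $\top$, subject to these rules.

- The root has label $[1-\lambda\bar m]$, and descendants of a node labelled $\top$ are labelled $\top$.
- At an environment node with a numerical label, each child in $\mathcal T$ is labelled $\top$ or satisfies $|z(ho)-z(h)-\lambda(\bar m(h)-\bar m(ho))|\le\eta$.
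- At an action node with a numerical label, all children have numerical labels, and $\bigl|\sum_a[\mu(a\mid h)z(ha)]-z(h)\bigr|\le(A+1)\eta$.

The cost of a plan is the average of $\ell(z)$ over the sampled leaves, with $\ell(\top)=1$.

Backward induction finds a cheapest plan, by computing the least cost below each node for each of its $O(1/\eta)$ labels. At an action node, process the actions one at a time and keep the partial sum, which also takes $O(1/\eta)$ values. The total work is polynomial.

**Step 2: every competitor gives a plan.** Let $C$ be a hedge confined to $[0,2]$, with payoff $Y$. Its cushion is nonnegative and can first exceed $2$ only through income. After that it must stay idle, so it remains above $2$ and has loss $1$.

Label each node with $[C]$ while $C\le2$, and with $\top$ afterwards. This labelling satisfies all three rules. Since $\ell$ is $2$-Lipschitz, its cost is at most $\mathbb E_{P_n}\ell(Y)+2\eta$.

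**Step 3: a cheapest plan gives a hedge.** At each action node of $\mathcal T$ with a numerical label, set
$$\hat C(ha)=\hat C(h)+z(ha)-\sum_{a'}\mu(a'\mid h)z(ha').$$
Stay idle everywhere else. This defines a hedge on the whole tree.

Along numerical labels, $|\hat C-z|$ starts at most $\eta$. It grows by at most $\eta$ at an environment node and by at most $(2A+1)\eta$ at an action node. So it never exceeds $2(T+1)(A+1)\eta=1/(8n)$.

The hedge is therefore confined to $[-1,3]$, and its empirical loss is at most the cost of the plan plus $1/(4n)$. Step 2 and the bound $2\eta\le1/(4n)$ finish the proof. ∎
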